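# When Is Flow Synchronization Lossless? Two Characterizations and an Undecidability Theorem for Network-based Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

A network-based approximate linear program bounds a deterministic dynamic program by synchronizing flows across several aggregations of its state space. We ask when synchronization is *lossless*, that is, when networks that jointly identify the state give the optimal value for every reward in a given class. For arbitrary rewards, the answer is a rank condition. For rewards that are additive across networks, we give a characterization that, under stationary dynamics, decides all horizons at once in polynomial space. For linear objectives in binary variables, no such test exists. Given stationary dynamics and two networks, no algorithm can distinguish a bound that is exact for every linear objective at every horizon from one whose gap grows linearly with the horizon for some periodic objective. This holds even if the first network merges only two pairs of states and the second is a fixed three-node network. It also holds for Lagrangean decomposition. With a given horizon and stage-dependent dynamics, losslessness for linear objectives is coNP-complete at a constant number of states per stage, a regime in which the additive test takes linear time.

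*Key words*: discrete optimization, approximate linear programming, networks, integral polytopes, undecidability

## 1. Introduction

Many discrete optimization problems are longest-path problems on a state-transition graph that is too large to store. A standard remedy is to aggregate states into a smaller network whose longest path gives an optimistic bound. Different aggregations retain different information, so it is useful to combine them.

Nadarajah and Cire (2020) combine aggregations through approximate linear programming. Their synchronized network linear program (S-NLP) sends one unit of flow through several networks simultaneously and enforces flow balance in each. Its bound is at least as strong as that of any individual network, but it can exceed the optimal value even when the networks together determine the state. The reason is that flow may enter one set of states and leave from another, provided that no single network sees the difference.

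We ask when this freedom is harmless. We call synchronization lossless for a class of rewards if S-NLP attains the optimal value for all of them. Losslessness is a property of the constraints and the networks alone, and it tells a modeler that no refinement will ever be needed. For constraints generated by a finite automaton, one would like to establish it for every number of variables, as one does for a classical integral formulation.

The answer depends sharply on the class of rewards. For arbitrary rewards, an elementary rank condition settles the question. For rewards that are sums of arc rewards of the individual networks, we characterize losslessness through sets of states that can be propagated one stage at a time. Thus both questions are decidable over all horizons.

Our main result is that the question is undecidable for the simplest class, linear objectives in binary variables. The instances are as close to the rank condition as possible: with two networks, that condition says that a certain graph is a forest, and our graph has a single cycle, of length four. It follows that the first horizon at which a gap appears cannot be bounded by any computable function of the number of states. The same construction shows that it is undecidable whether the polytopes of a regular language remain integral after adding the equations $x_{2j-1}=x_{2j}$. Table 1 summarizes our results.

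**Table 1** Deciding losslessness with two networks and binary actions.

| Rewards | Given horizon, bounded number of states per stage | Stationary dynamics, all horizons |
|---|---|---|
| General | Linear time | Decidable |
| Additive | Linear time | Decidable in polynomial space |
| Linear | coNP-complete | Undecidable |

We review related work in §2 and define the model in §3. We treat general and additive rewards in §4 and linear objectives in §5, and conclude in §6. All proofs are in the appendix.

## 2. Literature Review

S-NLP joins approximate linear programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) with state-space relaxation (Christofides et al. 1981). Nadarajah and Cire (2020) compare its bound with those of single networks and of a chordal relaxation. Adelman and Mersereau (2008) and Brown and Zhang (2023) compare approximate linear programs with Lagrangean relaxations of weakly coupled stochastic programs. We instead ask for which constraint structures the bound is exact for all rewards.

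Linking networks only through their decision variables gives Lagrangean decomposition (Guignard and Kim 1987), which Bergman et al. (2015) and Bergman and Cire (2018) develop for decision diagrams. A single automaton always yields an exact flow formulation (see Fiorini and Pashkovich 2015). Conforti and Pashkovich (2016) study when polytopes can be glued along shared coordinates without creating new vertices. Our proof for additive rewards uses the minimal-face reasoning that is standard in that setting.

Recognizing integral polyhedra is coNP-complete (Papadimitriou and Yannakakis 1990). Our fixed-horizon result obtains this hardness with two networks of constant width. For infinite families of instances, exactness of the basic linear relaxation is decidable for finite-valued constraint languages (Thapper and Živný 2016, Kolmogorov 2019). Larrauri (2025) shows that it is undecidable whether this relaxation solves a given promise constraint satisfaction problem. That is the closest undecidability result we know, and it quantifies over instances with arbitrary constraint graphs. Our families have one feasible set per horizon, and only the objective varies.

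We reduce from the emptiness problem for probabilistic automata (Nasu and Honda 1969, Condon and Lipton 1989, Rote 2024). Expressing linear equations by equal-flow constraints goes back at least to Itai (1978). The difficulty here is that a linear program that simulates a probabilistic automaton normally has many fractional vertices, whatever the automaton accepts. We therefore place the simulation in the convex hull of the *feasible solutions*, and use the relaxation only to select points whose membership in that hull is in question.

## 3. Background Material

We describe dynamic programs and their networks in §3.1 and define losslessness in §3.2.

### 3.1. Dynamic Programs and Networks

A dynamic program (DP) with horizon $N$ has finite state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{N+1}$. At state $s\in\mathcal S_n$, $n\le N$, an action $x$ from a finite nonempty set $\mathcal X_n(s)$ earns $r_n(s,x)$ and leads to $f_n(s,x)\in\mathcal S_{n+1}$. We take $\mathcal S_n$ to contain only states reachable from $s_1$. Let $\mathcal A_n$ be the set of state-action pairs at stage $n$, let $\Gamma_N$ be the set of feasible action sequences, and let $V$ be the largest total reward.

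Each of $K$ networks $\mathcal B_1,\dots,\mathcal B_K$ assigns a node $u^k_n(s)$ to every state $s\in\mathcal S_n$. The arcs of $\mathcal B_k$ are the pairs $(u^k_n(s),x)$ with $(s,x)\in\mathcal A_n$.

**Assumption 1.** *(a) For each $k$, the node $u^k_{n+1}(f_n(s,x))$ depends only on the arc $(u^k_n(s),x)$. (b) The tuple $(u^1_n(s),\dots,u^K_n(s))$ determines $s$.*

Part (a) is the usual consistency condition for aggregation. Part (b) separates the loss due to synchronization from the loss due to aggregation. If it fails, the tuples themselves form a network by part (a), and our results compare S-NLP with the bound of that product network.

An instance is *stationary* if one finite state set $\mathcal S$, with action sets, transitions and node assignments independent of $n$, generates it for every horizon. Then $\mathcal S_n$ consists of the states reachable in exactly $n-1$ steps, and each network is a finite automaton. Rewards may still depend on the stage.

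### 3.2. Synchronized Flows

Let $\chi(s)$ be the 0/1 incidence vector of the $K$ nodes assigned to $s$. Under Assumption 1, the model of Nadarajah and Cire (2020) is

$$
\begin{aligned}
\overline V:=\max_{\mu\ge0}\ &\sum_{n=1}^N\sum_{(s,x)\in\mathcal A_n}r_n(s,x)\mu_n(s,x) &&\text{(S-NLP)}\\
&\sum_{x\in\mathcal X_1(s_1)}\mu_1(s_1,x)=1,\\
&\sum_{(s,x)\in\mathcal A_n}\mu_n(s,x)\chi(s)=\sum_{(s,x)\in\mathcal A_{n-1}}\mu_{n-1}(s,x)\chi(f_{n-1}(s,x)), &&n=2,\dots,N.
\end{aligned}
$$

Every path of the DP is feasible, so $\overline V\ge V$. Synchronization is *lossless* for a class of rewards if $\overline V=V$ for every reward in the class. We consider three nested classes:

- *General* rewards are arbitrary.
- *Additive* rewards have the form $r_n(s,x)=\sum_k r_{k,n}(u^k_n(s),x)$.
- *Linear* objectives have the form $r_n(s,x)=c_nx$, with actions in $\{0,1\}$.

For binary actions, let $\mathcal P_N$ be the image of the feasible region of S-NLP under $x_n=\sum_s\mu_n(s,1)$. Let $\Gamma_N^k$ be the action sequences of the paths of length $N$ from the root of $\mathcal B_k$. If an instance is specified with states that are unreachable at some stage, S-NLP omits them there, but we keep their arcs when defining $\Gamma^k_N$. Since $\mu$ induces a unit flow in each network,

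$$
\operatorname{conv}\Gamma_N\ \subseteq\ \mathcal P_N\ \subseteq\ \mathcal P^{\rm LD}_N:=\bigcap_k\operatorname{conv}\Gamma^k_N. \tag{1}
$$

Losslessness for linear objectives means that the first inclusion is an equality. Optimizing over $\mathcal P^{\rm LD}_N$ gives the Lagrangean decomposition bound. The chordal relaxation of S-NLP adds variables for further tuples of nodes with a common action, so its image also lies between $\mathcal P_N$ and $\mathcal P_N^{\rm LD}$.

**Example 1.** Consider three unconstrained binary variables, where $\mathcal B_1$ records $x_1$ and $\mathcal B_2$ records $x_2$. Synchronization is lossless for linear objectives because $\Gamma_3=\{0,1\}^3$. The additive reward $\mathbb 1(x_1\ne x_2)+\mathbb 1(x_1=x_3)+\mathbb 1(x_2=x_3)$ has $V=2$ but $\overline V=3$. Indeed, flow can enter stage 3 equally at states $(0,1)$ and $(1,0)$ and leave equally from $(0,0)$ and $(1,1)$. ■

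## 4. State-dependent Rewards

We characterize losslessness for general rewards in §4.1 and for additive rewards in §4.2. When $K=2$, it helps to view the states of a stage as the edges of a bipartite *node graph*, in which $s$ joins its two nodes.

### 4.1. General Rewards

The following elementary result serves as a benchmark.

**Proposition 1.** *Synchronization is lossless for general rewards if and only if the vectors $\chi(s)$, $s\in\mathcal S_n$, are linearly independent for each $n=2,\dots,N$. For $K=2$, this means that each of these node graphs is a forest.*

In a stationary instance, the sequence $\mathcal S_1,\mathcal S_2,\dots$ takes all of its values within $2^{|\mathcal S|}$ stages, so the condition can be checked for all horizons.

### 4.2. Additive Rewards

Call $F\subseteq\mathcal A_n$ *exposed* if it is the set of maximizers of some additive stage-$n$ reward, and let $\operatorname{tail}(F)$ be the set of states that occur in $F$. Define families of state sets by $\mathcal W_1:=\{\{s_1\}\}$ and

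$$
\mathcal W_{n+1}:=\Big\{\{f_n(s,x):(s,x)\in F,\ s\in W\}\ :\ W\in\mathcal W_n,\ F\subseteq\mathcal A_n\text{ exposed}\Big\}.
$$

A member of $\mathcal W_n$ is the set of states that remain reachable after each earlier stage is restricted to an exposed set.

**Theorem 1.** *Synchronization is lossless for additive rewards if and only if, for all $n\le N$, all $W\in\mathcal W_n$ and all exposed $F\subseteq\mathcal A_n$,*

$$
\operatorname{conv}\chi(W)\cap\operatorname{conv}\chi(\operatorname{tail}(F))\neq\emptyset\quad\Longrightarrow\quad W\cap\operatorname{tail}(F)\ne\emptyset. \tag{2}
$$

*Moreover:*

*(i) If $K$ and the numbers of states and actions per stage are bounded, this can be tested in time $O(N)$.*

*(ii) For a stationary instance, losslessness at all horizons can be decided in polynomial space. If it fails, it fails at a horizon of at most $3^{|\mathcal S|}$.*

Cycles of the node graph can therefore be harmless. Suppose that $x_3$ is fixed to zero in Example 1. Then each $\operatorname{tail}(F)$ at stage 3 consists of all states in a face of $\operatorname{conv}\chi(\mathcal S_3)$, so (2) holds. Synchronization is now lossless for additive rewards, but not for general ones.

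## 5. Linear Objectives

We state our main result in §5.1, present the construction in §5.2, and analyze it in §5.3. We turn to fixed horizons in §5.4.

### 5.1. Undecidability

**Theorem 2.** *Consider stationary instances with binary actions and $K=2$ that are promised to satisfy one of the following:*

*(i) $\operatorname{conv}\Gamma_N=\mathcal P_N=\mathcal P_N^{\rm LD}$ for every $N$.*

*(ii) There are a periodic integer sequence $(c_n)$ and $\eta>0$ such that the objective $\sum_{n\le N}c_nx_n$ has $\overline V-V\ge\eta N$ for all large $N$.*

*No algorithm decides which case holds. This remains true when $\mathcal B_1$ merges only two pairs of states, $\mathcal B_2$ is the three-node network that enforces $x_{2j-1}=x_{2j}$, and the node graph on $\mathcal S$ has exactly one cycle, of length four.*

By (1), the theorem applies equally to S-NLP, its chordal relaxation, and Lagrangean decomposition. Because the two cases are far apart, it is also undecidable whether the gap is bounded, or $o(N)$, for every bounded objective sequence.

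**Corollary 1.** *(a) Among stationary binary instances with $K=2$ that lose exactness for some linear objective, the first horizon at which this happens is not bounded by any computable function of $|\mathcal S|$.*

*(b) Given a finite automaton with language $\Lambda\subseteq\{0,1\}^*$, it is undecidable whether*

$$
\{x\in\operatorname{conv}(\Lambda\cap\{0,1\}^N):x_{2j-1}=x_{2j}\text{ for all }j\le N/2\}
$$

*is an integral polytope for every $N$.*

*(c) Given a stationary instance and a node that contains two states, it is undecidable whether splitting this node improves the S-NLP bound for some horizon and some linear objective.*

### 5.2. Construction

A *coin automaton* has a finite state set $Q$ with $|Q|\ge2$, a start state $q_0$, accepting states $Q^+\subseteq Q$, and maps $\delta_t:Q\times\{1,2\}\times\{0,1\}\to Q$ for $t\ge2$. In period $t$ it reads a letter $a\in\{1,2\}$, tosses a fair coin $b$, and moves from $q$ to $\delta_t(q,a,b)$. It is stationary if $\delta_t$ does not depend on $t$.

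For a possibly empty word $w$, let $\operatorname{acc}(t,w)$ be the probability of ending in $Q^+$ after starting in $q_0$ and reading $w$ in periods $t+1,\dots,t+|w|$. We use the following known result.

**Fact 1** (Condon and Lipton 1989; see Rote 2024, Theorem 1). *It is undecidable whether a stationary coin automaton has a word $w$ with $\operatorname{acc}(1,w)>1/2$.*

Rote states this for two stochastic matrices with entries in $\{0,\frac12,1\}$, one start state and one accepting state. Such matrices define a stationary coin automaton.

**Blocks.** Fix a coin automaton. A *block* is a binary vector $(h,z,\tau,p)$ of length $m:=2|Q|+3$, where $h,\tau,p$ are bits and $z$ is indexed by $\{1,2\}\times Q$. We use three kinds:

- *Reset blocks* are $R_{\tau p}:=(1,\mathbf 0,\tau,p)$ for $\tau,p\in\{0,1\}$.
- *Step blocks* are $G(q,a,b,\tau):=(0,z,\tau,b)$, where $z_{a,q}=1-b$, $z_{a,j}=b$ for $j\ne q$, and $z$ vanishes outside $\{a\}\times Q$. We require $\tau=1$ if $q\in Q^+$. Otherwise $\tau$ is free.
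- *Closing blocks* are $C_0:=\mathbf 0$ and $C_a:=(0,\mathbf 1_a,1,1)$ for $a\in\{1,2\}$, where $\mathbf 1_a$ is the indicator of $\{a\}\times Q$. The *type* of a closing block is its last bit.

The vector $z$ of a step block has between $1$ and $|Q|-1$ ones. Hence all these blocks are distinct, and a step block determines $q,a,b,\tau$.

**Block sequences.** The *base states* are the elements of $Q$ and three new states $o,e_0,e_1$. The root is $o$. One block is read in each period $t=1,2,\dots$, according to these rules:

- Every base state admits the four reset blocks. Blocks $R_{00}$ and $R_{11}$ lead to $q_0$, block $R_{01}$ leads to $e_0$, and block $R_{10}$ leads to $e_1$.
- State $q\in Q$ admits the step blocks $G(q,a,b,\tau)$, which lead to $\delta_t(q,a,b)$.
- Every base state except $o$ admits the three closing blocks, which lead to $o$.

In particular, only a reset can follow a closing block.

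**The DP.** The DP spells each block with every bit written twice, so a period has $2m$ stages. To each base state we attach the prefix tree of its doubled blocks, and we identify each leaf with the base state to which that block leads. A state of depth $2m-1$ belongs to one block and has one action. For $i\in\{0,1\}$, we identify some of these states:

- Those for the block $R_{i,1-i}$, from all base states, become one state $g_{i,1-i}$. Its action is $1-i$, and it leads to $e_i$.
- Those for closing blocks of type $i$ read from $e_i$ become one state $g_{i,i}$. Its action is $i$, and it leads to $o$.

Identified states have the same action and successor. The feasible solutions are therefore exactly the prefixes of doubled admissible block sequences. Every state has an action, and the DP is stationary if the coin automaton is.

**The networks.** Network $\mathcal B_1$ merges $g_{i,0}$ and $g_{i,1}$ into a node $\gamma_i$, called a *gate*, for $i=0,1$. Every other state is its own node. Network $\mathcal B_2$ has one node for the states of even depth, and two nodes $\beta_0,\beta_1$ for the states of odd depth, according to the bit that must be repeated.

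The two states in a gate have different actions and lie in different nodes of $\mathcal B_2$, so Assumption 1 holds. Every node of $\mathcal B_1$ other than the gates is a leaf of the node graph. The only cycle is thus $\gamma_0,\beta_0,\gamma_1,\beta_1$, which gives

$$
\chi(g_{0,0})+\chi(g_{1,1})=\chi(g_{0,1})+\chi(g_{1,0}). \tag{3}
$$

### 5.3. Analysis

Identity (3) lets S-NLP move flow from two states that lead to $o$ to two states that lead to $e_0$ and $e_1$. Half a unit at each of $e_0$ and $e_1$ can then read closing blocks indefinitely, with mean block $C_a/2$ for a freely chosen letter $a$.

Feasible solutions cannot read two closing blocks in a row, so a mixture of them must reproduce these means with step blocks. The coordinates $z$ force the coin to be fair in every state. The coordinate $\tau$ then caps the acceptance probability at $1/2$.

**Lemma 1.** *Suppose that $\operatorname{acc}(1,w)>1/2$, and let $M:=2m(|w|+3)$. Then $\mathcal P_M\ne\operatorname{conv}\Gamma_M$. If the automaton is stationary, there is an integer sequence $(c_n)$ of period $M$ such that $\overline V-V\ge\lfloor N/M\rfloor-\sum_{n\le M}|c_n|$ at every horizon $N$.*

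The converse must account for every fractional point, including those in which flow enters and leaves the gates at many different times. It holds even for the weaker relaxation.

**Lemma 2.** *If $\operatorname{acc}(t,w)\le1/2$ for all $t\ge1$ and all $w$, then $\mathcal P^{\rm LD}_N=\operatorname{conv}\Gamma_N$ for every $N$.*

### 5.4. Fixed Horizons

For a single horizon, the question is decidable. In contrast to Theorem 1(i), however, bounded width does not make it easy.

**Theorem 3.** *There is a constant $w_0$ such that deciding losslessness for linear objectives is coNP-complete for explicitly given, stage-dependent instances with binary actions, $K=2$, and at most $w_0$ states per stage.*

## 6. Conclusions

We determine when flow synchronization is lossless for general and for additive rewards. We show that for linear objectives no computable criterion covers all horizons, even for two stationary networks. Additive rewards can distinguish the arcs inside each network, which reduces exactness to propagating sets of states. Linear objectives see only a projection of the flow, and membership in that projection can encode a probabilistic automaton.

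Two questions remain open. We do not know whether the problem in Theorem 1(ii) is PSPACE-hard. The coefficients in Theorem 2(ii) depend on the instance, and we do not know whether undecidability persists for coefficients in $\{-1,0,1\}$.

# Online Appendix

## EC.1. Proofs

**Proof of Proposition 1.** If the vectors are independent, the constraints of S-NLP imply flow balance at every state. Each feasible $\mu$ is then a mixture of paths, so $\overline V=V$.

Conversely, suppose that $\sum_{s\in\mathcal S_n}d_s\chi(s)=0$ with $d\ne0$. Summing the coordinates of one network gives $\sum_sd_s=0$. After scaling, the positive and negative parts $d^+$ and $d^-$ are probability distributions with disjoint supports. Send flow $d^+_s$ along a path from the root to each $s$, and flow $d^-_s$ along a path from each $s$ to stage $N+1$. This is feasible for S-NLP.

Give reward 1 to the pairs of stage $n-1$ that enter the support of $d^+$, and to the pairs of stage $n$ that leave the support of $d^-$. Give reward 0 to all other pairs. Then $\overline V\ge2$ and $V\le1$.

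Finally, the edge incidence vectors of a bipartite graph are independent exactly when the graph is a forest. □

**Proof of Theorem 1.** *Necessity.* Suppose that (2) fails for an exposed set $F_n$ and a set $W$ generated by exposed sets $F_1,\dots,F_{n-1}$. Constants are additive rewards. For each $j\le n$ we can therefore choose an additive reward that is zero on $F_j$ and negative elsewhere. Set later rewards to zero. Since $W\cap\operatorname{tail}(F_n)=\emptyset$, no path has value zero, and $V<0$.

Choose distributions on $W$ and on $\operatorname{tail}(F_n)$ with the same mean of $\chi$. Route flow through $F_1,\dots,F_{n-1}$ to the first distribution. From the second, route flow through $F_n$ and then along arbitrary paths. This solution is feasible and has value zero, so $\overline V>V$.

*Sufficiency.* Let $\psi(s,x)$ be the incidence vector of the $K$ network arcs used by $(s,x)$, and let $Z_j:=\operatorname{conv}\psi(\mathcal A_j)$. Additive rewards are the linear functions of $\psi$, so exposed sets correspond to nonempty faces of $Z_j$. By Assumption 1(a), both $\chi(s)$ and $\chi(f_j(s,x))$ are linear functions of $\psi(s,x)$. Call these linear maps $\operatorname{src}$ and $\operatorname{dst}$. The image of S-NLP with horizon $n$ under $\psi$ is

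$$
Y_n=\{y\in Z_1\times\dots\times Z_n:\ \operatorname{src}(y_j)=\operatorname{dst}(y_{j-1}),\ j=2,\dots,n\}.
$$

We show by induction that every vertex of $Y_n$ is the image of a path. This is clear for $n=1$.

Let $y$ be a vertex of $Y_n$. Let $F_j$ be the exposed set of the smallest face of $Z_j$ that contains $y_j$, and let $W\in\mathcal W_n$ be generated by $F_1,\dots,F_{n-1}$. By induction, $(y_1,\dots,y_{n-1})$ is a mixture of images of paths. Each path of positive weight uses a pair in $F_j$ at every stage $j$, and so ends in $W$. Hence

$$
\operatorname{dst}(y_{n-1})=\operatorname{src}(y_n)\in\operatorname{conv}\chi(W)\cap\operatorname{conv}\chi(\operatorname{tail}(F_n)).
$$

By (2), some path uses a pair in $F_j$ at every stage $j\le n$. Let $y'\in Y_n$ be its image. Each $y_j$ lies in the relative interior of a face that contains $y'_j$, so $y+\varepsilon(y-y')\in Y_n$ for small $\varepsilon>0$. As $y$ is a vertex, $y=y'$.

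*Algorithms.* Whether a set is exposed, and whether two convex hulls meet, are linear programming questions. Under the bounds in (i), checking (2) and computing $\mathcal W_{n+1}$ from $\mathcal W_n$ take constant time per stage.

In a stationary instance, the possible successors of a pair $(\mathcal S_n,W)$, and whether it violates (2) for some $F$, do not depend on $n$. There are at most $3^{|\mathcal S|}$ such pairs, so a shortest sequence that reaches a violation has at most this length. We can guess the sequence while storing one pair at a time. Savitch's theorem gives (ii). □

**Proof of Lemma 1.** Write $w=a_1\cdots a_\ell$, and append arbitrary letters $a_{\ell+1},a_{\ell+2}$.

*A feasible flow.* Consider two tracks, each carrying flow $1/2$. Track 0 reads $R_{01}$ and then $C_0$ in each of the periods $2,\dots,\ell+3$. Track 1 reads $R_{10}$ and then $C_{a_1},\dots,C_{a_{\ell+2}}$. At the last stage of each closing block, track $i$ arrives at $g_{i,i}$. We let it depart instead from $g_{i,1-i}$, with action $1-i$, so that it returns to $e_i$.

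All these states are reachable at the stages where they are used, because a reset is available in every period. By (3), the flow is feasible for S-NLP. At the modified stages one track plays 0 and the other plays 1, so the mean action is unchanged. The resulting point $x^*\in\mathcal P_M$ is the doubled form of

$$
\tfrac12(R_{01}+R_{10}),\ \tfrac12C_{a_1},\ \dots,\ \tfrac12C_{a_{\ell+2}}. \tag{EC.1}
$$

*No mixture has these means.* Suppose that a random admissible block sequence in periods $1,\dots,\ell+3$, started at any base state, has means (EC.1). All statements below hold almost surely. The coordinate $h$ shows that the first block is a reset and that no other block is. Only a reset can follow a closing block, so the blocks in periods $2,\dots,\ell+2$ are steps. The first block must then lead to $q_0$.

Fix $t\in\{1,\dots,\ell+1\}$, and write the block of period $t+1$ as $G(q,a,b,\tau)$. Its vector $z$ is nonzero and supported on $\{a\}\times Q$, while the mean of $z$ vanishes outside $\{a_t\}\times Q$. Thus $a=a_t$. The last coordinate gives $\Pr(b=1)=1/2$. For each $j\in Q$,

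$$
\tfrac12=\mathbb E[z_{a_t,j}]=\Pr(b=1)-\Pr(q=j,\,b=1)+\Pr(q=j,\,b=0).
$$

Hence $b$ is fair conditionally on $q$. By induction on $t$, the state $q$ in period $t+1$ has the distribution of the coin automaton after reading $a_1\cdots a_{t-1}$. At $t=\ell+1$ we obtain

$$
\tfrac12=\mathbb E[\tau]\ge\Pr(q\in Q^+)=\operatorname{acc}(1,w)>\tfrac12,
$$

a contradiction. In particular, $x^*\notin\operatorname{conv}\Gamma_M$.

*A linear gap.* Let the automaton be stationary. We have shown that $x^*$ lies outside the convex hull of all action sequences $y$ of length $M$ that start at a base state. By separation and scaling, some $c\in\mathbb Z^M$ satisfies $c^\top x^*\ge c^\top y+1$ for all such $y$. Extend $c$ periodically.

The two tracks end at $e_0$ and $e_1$, where resets are available. The flow can therefore be repeated and truncated at any horizon. On each complete stretch of $M$ stages, it earns at least one more than any feasible solution does. On the final incomplete stretch, it earns at most $\sum_{n\le M}|c_n|$ less. □

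**Proof of Lemma 2.** Let $x\in\mathcal P^{\rm LD}_N$. Then $x$ is the mean action sequence of a random path $\xi$ in $\mathcal B_1$, and $x_{2j-1}=x_{2j}$ whenever $2j\le N$.

Every node of $\mathcal B_1$ has an action, and an action taken at an odd stage can always be repeated at the next stage. We can therefore extend $\xi$ to the end of a period while preserving these equations. Prefixes of feasible solutions are feasible, so we may assume that $N$ is a multiple of $2m$.

In each period, the actions of $\xi$ at odd stages form a block that is admissible at its current base state. The path follows the DP, except that it may take either action at a gate. Let $d_t$ be the distribution of its block in period $t$. It suffices to construct a random admissible block sequence with the same mean block in every period. Its doubled form then agrees with $x$ in mean at the odd stages, and hence at the even stages.

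*Step 1: Flow through the gates.* For $i\in\{0,1\}$, define:

- $\alpha_i(t)$, the probability that $\xi$ reads $R_{i,1-i}$ in period $t$;
- $\lambda_i(t)$, the probability that it starts period $t$ at $e_i$ and reads a closing block of type $i$;
- $\sigma_i(t)$, the probability that it ends period $t$ at $e_i$.

We omit $t$ when it is clear. The flow through $\gamma_i$ is $\alpha_i+\lambda_i$. Of this, $\sigma_i$ takes action $1-i$ and the rest takes action $i$. Paths that avoid the gates have equal actions at the last two stages of the period. Equating the means of these two actions gives

$$
\alpha_0+\lambda_1=\sigma_0+(\alpha_1+\lambda_1-\sigma_1),
$$

that is, $\sigma_0-\alpha_0=\sigma_1-\alpha_1$. This common value is at most $\lambda_i$ for both $i$. Put $\theta(t):=\min_i\lambda_i(t)$ and $\rho(t):=\min_i\alpha_i(t)$. Then

$$
\sigma_i(t)\le\alpha_i(t)+\theta(t),\qquad i=0,1. \tag{EC.2}
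$$

Since $\lambda_i(1)=0$ and $\lambda_i(t+1)\le\sigma_i(t)$, we also have

$$
\theta(1)=0,\qquad\theta(t+1)\le\rho(t)+\theta(t). \tag{EC.3}
$$

For $a\in\{1,2\}$, let $\pi_t(a)$ be the conditional probability of $C_a$ given the event that defines $\lambda_1(t)$. If that event has probability zero, let $\pi_t$ be any distribution.

*Step 2: Replacement steps.* We define measures $\nu_t$ on $Q$ of total mass $2\theta(t)$. Set $\nu_1=\nu_1^+=0$. Given $\nu_t^+$, let $\nu_{t+1}$ be the multiple of

$$
\nu_t^++2\rho(t)\mathbf 1_{q_0}
$$

that has mass $2\theta(t+1)$, where $\mathbf 1_{q_0}$ is the unit mass at $q_0$. The multiplier can be taken in $[0,1]$ by (EC.3). Let $\nu^+_{t+1}$ be the image of $\nu_{t+1}$ under $\delta_{t+1}$, using an independent letter with distribution $\pi_{t+1}$ and an independent fair coin.

By induction, $\nu_t$ is a nonnegative combination of distributions of the coin automaton, each obtained by starting in $q_0$ and reading some word up to period $t-1$. The hypothesis of the lemma gives $\nu_t(Q^+)\le\theta(t)$. We can therefore choose $\varphi_t:Q\to[0,1]$, equal to 1 on $Q^+$, with $\sum_q\nu_t(q)\varphi_t(q)=\theta(t)$. Assign the weights

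$$
\tfrac12\nu_t(q)\pi_t(a)\varphi_t(q)\ \text{ to }G(q,a,b,1),\qquad
\tfrac12\nu_t(q)\pi_t(a)(1-\varphi_t(q))\ \text{ to }G(q,a,b,0).
$$

Their total is $2\theta(t)$. Each coordinate $z_{a,j}$ equals 1 for exactly one value of $b$ in a step with letter $a$. The weighted sum of these blocks thus has $h=0$, $z_{a,j}=\theta(t)\pi_t(a)$, and $\tau=p=\theta(t)$. It equals

$$
\theta(t)\Big(C_0+\sum_a\pi_t(a)C_a\Big). \tag{EC.4}
$$

*Step 3: New block distributions.* Obtain $d'_t$ from $d_t$ by two exchanges:

- Remove weight $\theta(t)$ from $C_0$ and weight $\theta(t)\pi_t(a)$ from each $C_a$, and add the weighted steps of Step 2.
- Remove weight $\rho(t)$ from each of $R_{01}$ and $R_{10}$, and add it to each of $R_{00}$ and $R_{11}$.

The removed weights are available by the definitions of $\theta$, $\pi$ and $\rho$. By (EC.4) and the identity $R_{01}+R_{10}=R_{00}+R_{11}$, the distributions $d'_t$ and $d_t$ have the same mean. We claim three further properties.

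(a) *The distribution $d'_1$ is supported on resets.* This holds because $\xi$ starts at $o$ and $\theta(1)=0$.

(b) *For each $q\in Q$, the $d'_{t+1}$-weight of steps from $q$ is at most the $d'_t$-weight of blocks leading to $q$.* This holds for the original weights, since paths entering $Q$ do not pass through a gate in that period. It holds for the added weights because $\nu_{t+1}\le\nu_t^++2\rho(t)\mathbf 1_{q_0}$. No weight was removed from blocks leading to $Q$.

(c) *The $d'_{t+1}$-weight of non-reset blocks is at most the $d'_t$-weight of non-closing blocks.* The exchanges do not change the former weight, so it is at most the probability that $\xi$ ends period $t$ outside $o$. By (EC.2), this probability is

$$
d_t(\text{steps})+d_t(\{R_{00},R_{11}\})+\sigma_0(t)+\sigma_1(t)\ \le\ d_t(\text{steps})+d_t(\text{resets})+2\theta(t).
$$

The right-hand side is the $d'_t$-weight of non-closing blocks.

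*Step 4: Realization.* We build a random admissible sequence whose block in period $t$ has distribution $d'_t$. Property (a) starts the construction. Suppose that periods $1,\dots,t$ have been built. The probability of being at $q$ is the $d'_t$-weight of blocks leading to $q$. The probability of being outside $o$ is the $d'_t$-weight of non-closing blocks.

By (b), we can assign each step block of $d'_{t+1}$ to probability mass at its required state. By (c), enough unassigned mass remains outside $o$ for the closing blocks. We assign the resets to the rest, which is allowed at every base state.

This proves $x\in\operatorname{conv}\Gamma_N$. The reverse inclusion is (1). □

**Proof of Theorem 2.** The construction in §5.2 is effective. For a stationary coin automaton, it yields a stationary instance with the stated properties, and $\operatorname{acc}(t,w)$ does not depend on $t$. If no word has acceptance probability above $1/2$, Lemma 2 and (1) give case (i). Otherwise, Lemma 1 gives case (ii) with $\eta=1/(2M)$. An algorithm that distinguishes the cases would contradict Fact 1. □

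**Proof of Corollary 1.** (a) For each fixed $N$, the equality $\mathcal P_N=\operatorname{conv}\Gamma_N$ is decidable by vertex enumeration. A computable bound on the first failing horizon would therefore distinguish the cases of Theorem 2.

(b) Let $\Lambda$ be the language of $\mathcal B_1$, with all nodes accepting. The polytope in the statement is $\mathcal P_N^{\rm LD}$. Its integer points are the paths of $\mathcal B_1$ that repeat every odd-stage action. These paths follow the DP at the gates, so they are exactly the elements of $\Gamma_N$. The polytope is thus integral for all $N$ in case (i), and not in case (ii).

(c) Splitting $\gamma_0$ preserves Assumption 1 and turns the node graph into a forest. By Proposition 1, the refined bound is always exact. The split therefore improves some bound in case (ii) and none in case (i). □

**Proof of Theorem 3.** If synchronization is not lossless, some vertex of the feasible region of S-NLP maps outside $\operatorname{conv}\Gamma_N$. This vertex has polynomial encoding length. Its image can be tested by a linear program over flows in the DP. Hence the problem is in coNP.

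For hardness, we use the NP-complete problem PARTITION (Karp 1972). Given positive integers $A_1,\dots,A_d$, it asks whether $D:=\sum_i\epsilon_iA_i$ vanishes for some signs $\epsilon_i\in\{-1,1\}$. We build a coin automaton that tests $D=0$ by squaring, as in the classical equality test for probabilistic automata (see Rote 2024, §5.3).

Let $J$ be the least integer such that $\omega_i:=A_i2^{d-i+1-J}<1$ for all $i$. The automaton has two registers $v,v'\in\{-1,0,1\}$, initially zero. Starting in period 2, it follows a fixed schedule. For $i=1,\dots,d$, it reads one letter as the sign $\epsilon_i$ and then updates each register with independent coins:

- With probability $1/2$, it leaves the register unchanged.
- Otherwise, it sets the register to $\epsilon_i$ with probability $\omega_i$, and to zero with probability $1-\omega_i$.

All other letters are ignored. At the end, the registers are independent and

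$$
\mathbb E[v]=\mathbb E[v']=\sum_i2^{-(d-i+1)}\omega_i\epsilon_i=2^{-J}D.
$$

Let $\kappa:=2^{-2J-1}$. The automaton accepts outright with probability $\kappa$, and otherwise accepts with probability $(1-vv')/2$. Its acceptance probability is

$$
\kappa+(1-\kappa)\frac{1-2\kappa D^2}{2}=\frac12+\kappa\Big(\frac12-(1-\kappa)D^2\Big).
$$

This exceeds $1/2$ if and only if $D=0$.

An event with binary probability $0.y_1y_2\cdots y_L$ can be sampled in $L$ periods with one bit of memory. Start the bit at zero and, for $j=L,\dots,1$, overwrite it by $y_j$ with probability $1/2$. The schedule and the digits are encoded in the period-dependent maps $\delta_t$. The state therefore needs to hold only one sign, two registers and a constant number of bits. Thus $|Q|$ is an absolute constant, and the schedule has length $\ell=O(dJ)$, which is polynomial in the input size.

We take $q_0$ to be a separate, non-accepting state that is never re-entered. It moves to a rejecting sink in every period other than period 2. The accepting state is entered only in the last period of the schedule, and afterwards every state moves to the sink. Consequently, $\operatorname{acc}(t,w)=0$ unless $t=1$ and $|w|=\ell$.

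Apply §5.2 with horizon $N=2m(\ell+3)$. The instance can be constructed in polynomial time, and its number of states per stage is bounded by a constant depending only on $|Q|$. By Lemmas 1 and 2, synchronization is lossless for linear objectives if and only if the PARTITION instance has no solution. □
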